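# Geodesic Clustering of Sparse Block Models with at Least √n Blocks: A New Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric stochastic block model with $K=n^{\chi+o(1)}$ blocks, $0<\chi<1$, whose mean matrix has fixed eigenvalues $\lambda_1>\lambda_2>1$. If $\lambda_2>\lambda_1^{1-\chi}$, a quadratic-time algorithm based on geodesic distances recovers the 2-cores of the blocks with $o(n)$ errors. For $\chi>1/2$ this goes below the Kesten–Stigum threshold. For $\chi\ge 1/2$ we prove that the same condition is the exact threshold for low-degree polynomials.

## 1 Introduction

Geodesic distance was proposed as a tool for community detection by Bhattacharyya and Bickel (2014, 2015) [6], [7]. Their premise is that two members of one block are closer than members of different blocks. For the sparse symmetric model with a fixed number $K$ of blocks, they state that their method misclassifies fewer than half of the vertices under the Kesten–Stigum condition $\lambda_2^2>\lambda_1$. Here $\lambda_1$ is the mean degree and $\lambda_2$ is the second eigenvalue of the mean matrix. We ask how far this condition can be weakened.

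For fixed $K$, the two distance scales in [7] agree to first order. For $K=n^{\chi+o(1)}$, the corresponding scales separate exactly when

$$\lambda_2>\lambda_1^{1-\chi}.\tag{1}$$

For fixed $\lambda_1>\lambda_2>1$, we show that geodesic clustering recovers a positive fraction of the labels whenever (1) holds, once the edges lying on no short cycle are deleted. For $\chi$ near $1$, the ratio $\lambda_2^2/\lambda_1$ may then be arbitrarily small.

We also prove a matching lower bound. If $\chi\ge1/2$ and (1) is strictly reversed, polynomials of degree $n^\delta$ fail, for an explicit $\delta>0$. Chin, Mossel, Sohn and Wein (2025) [10] asked whether (1) is the threshold for efficient recovery when $\chi>1/2$. Our results answer this for bounded mean degree, with hardness understood in the low-degree sense.

Section 2 describes the model and earlier work, Section 3 gives the algorithm, and Section 4 contains the theorems and proofs.

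## 2 Preliminaries

### 2.1 Notation and the Model

**Definition 1.** Fix $\lambda_1>\lambda_2>1$ and let $\log K/\log n\to\chi\in(0,1)$. Put $q=\lambda_1-\lambda_2$ and $p=q+K\lambda_2$. The labels $c_1,\dots,c_n$ are independent and uniform on $\{1,\dots,K\}$. Given the labels, the edge variables $A_{uv}$, $u<v$, of the graph $G$ are independent Bernoulli variables. Their mean $P_{uv}$ is $p/n$ if $c_u=c_v$ and $q/n$ otherwise.

This model is assumed throughout. As in [7], $\lambda_1=(p+(K-1)q)/K$ and $\lambda_2=(p-q)/K$. We write $V_a$ for block $a$ and $m=n/K$ for its expected size. An edge is *internal* if its ends have the same label and *external* otherwise. Constants $C$ do not depend on $n$ and may change from line to line.

Set $X_{uv}=K\mathbf 1(c_u=c_v)-1$, so that $P_{uv}=(\lambda_1+\lambda_2X_{uv})/n$. For $w\notin\{u,v\}$, with $u=v$ allowed,

$$\mathbb E[X_{uw}\mid c_u]=0,\qquad \mathbb E[\,|X_{uw}|\mid c_u]\le2,\qquad \mathbb E[X_{uw}X_{wv}\mid c_u,c_v]=X_{uv}.\tag{2}$$

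Hence a given path $\gamma$ of length $t$ from $u$ to $v$ satisfies

$$\mathrm P(\gamma\subseteq G\mid c_u,c_v)=n^{-t}\,(\lambda_1^t+\lambda_2^tX_{uv}).\tag{3}$$

An *ear* of a graph $H$ is a path, possibly closed, whose ends lie in $V(H)$, whose other vertices do not, and which uses no edge of $H$. It is *mixed* if it contains an external edge.

**Lemma 1.** *Condition on $H\subseteq G$ and on the labels of $V(H)$, and let $u,v\in V(H)$. The expected number of ears of length $s$ from $u$ to $v$ in $G$ is at most $\lambda_1^s/n+\lambda_2^s/m$. The expected number of mixed ones is at most $s\lambda_1^s/n$.*

*Proof.* There are at most $n^{s-1}$ choices of interior vertices, so (3) gives the first bound. For the second, choose the position of an external edge and bound its probability by $q/n\le\lambda_1/n$. The other edges form two paths hanging from $u$ and $v$. They are present with probability $(\lambda_1/n)^{s-1}$. ∎

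### 2.2 Geodesic Clustering

The scales $\tau_1$ and $\tau_2$ of distances within and between blocks are defined in [7] by

$$\lambda_2^{\tau_1}+\frac{\lambda_1^{\tau_1}-\lambda_2^{\tau_1}}K=n,\qquad \frac{\lambda_1^{\tau_2}-\lambda_2^{\tau_2}}K=n.$$

For fixed $K$ both equal $\log(Kn)/\log\lambda_1+o(1)$. The gap needed by the perturbation argument of [7] therefore vanishes, and we use none of its theorems.

When $K$ grows, (3) shows that the expected number of connecting paths reaches one when the left sides equal $m$ rather than $n$. The solutions then become

$$\tau_1\sim\min\left\{\frac{\log m}{\log\lambda_2},\frac{\log n}{\log\lambda_1}\right\},\qquad \tau_2\sim\frac{\log n}{\log\lambda_1}.$$

They differ to first order exactly under (1). This calculation motivates our algorithm.

### 2.3 Asymptotics

**Definition 2.** The *error* of an assignment $\hat c$ is $\mathrm{err}(\hat c)=\min_\pi n^{-1}\#\{v:\hat c_v\ne\pi(c_v)\}$, where $\pi$ ranges over permutations of the labels. Unlabelled vertices count as errors.

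Random guessing has error $1-o_P(1)$, since $K\to\infty$. For lower bounds we use the low-degree framework of Hopkins and Steurer (2017) [14] and Schramm and Wein (2022) [19].

**Definition 3.** The *degree-$D$ correlation* is

$$\mathrm{Corr}_D=\sup_f\frac{\mathbb E[f(A)X_{12}]}{\sqrt{\mathbb E f(A)^2\;\mathbb E X_{12}^2}},$$

where $f$ ranges over real polynomials of degree at most $D$ with $\mathbb Ef^2>0$. Note that $\mathbb EX_{12}^2=K-1$.

For fixed $K$, Decelle et al. (2011) [11] predicted that efficient recovery is possible exactly when $\lambda_2^2>\lambda_1$. The positive half was proved by Massoulié [16], Mossel, Neeman and Sly [17], and Abbe and Sandon [2]. Stephan and Massoulié (2019) [21] and Abbe et al. (2020) [1] reached this threshold using distances that are a small multiple of $\log n$.

For growing $K$, Chin et al. [10] proved efficient recovery above the Kesten–Stigum threshold, and low-degree hardness below it when $K\ll\sqrt n$. They also discovered that non-backtracking walks succeed below it when $K\gg\sqrt n$, and they identified the scale (1). Carpentier, Giraud and Verzelen (2025) [9] supported this scale with low-degree lower bounds and motif-counting algorithms over a wide range of densities.

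For $\chi>1/2$ these works locate the threshold up to constant and logarithmic factors. When $\lambda_1$ and $\lambda_2$ are constants, such factors leave its position open. To our knowledge neither side was known at (1) itself. Condition (1) also has the form of the log-density threshold of Bhaskara et al. (2010) [5] for one planted dense subgraph.

## 3 Algorithm

Write $d_H$ for geodesic distance in a graph $H$. Let $\ell=\lfloor k\log n\rfloor$, where the constant $k$ satisfies

$$\frac{1-\chi}{\log\lambda_2}<k<\frac{2-\chi}{\log(\lambda_1\lambda_2)}.\tag{4}$$

This interval is nonempty exactly under (1). A cycle is *short* if its length is at most $\ell$. The algorithm takes $G$, $K$ and $\ell$ as input.

1. Form the graph $G'$ of those edges $uv$ of $G$ with $d_{G-uv}(u,v)\le\ell-1$. These are the edges on short cycles.
2. Find the geodesic distances of $G'$ and set $T_{uv}=\mathbf 1(1\le d_{G'}(u,v)\le\ell)$.
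3. Choose a remaining vertex $u$ uniformly at random. Form a cluster from $u$ and all remaining $v$ with $T_{uv}=1$, and remove it. Repeat until no vertex remains.
4. Give distinct labels to the $K$ largest clusters, or to all clusters if there are fewer. Call the result $\hat c$.

We add three comments on these steps.

(a) One breadth-first search per edge and one per vertex suffice. The running time is $O_P(n^2)$.

(b) Step 1 is there because a ball of radius $\ell$ in $G$ has about $\lambda_1^\ell\gg m$ vertices, nearly all from other blocks. Short cycles were used to find cohesive groups by Radicchi et al. (2004) [18] and Batagelj and Zaveršnik (2007) [4]. Here the cycles must have logarithmic length.

(c) Step 3 is the pivot rule of Ailon, Charikar and Newman (2008) [3]. It replaces the eigenvector and $K$-means steps of [7].

## 4 Theoretical Results

The *2-core* of a graph is its largest subgraph of minimum degree at least two. Let $\mathcal C_a$ be the vertex set of the 2-core of $G[V_a]$, and let $\mathcal C=\bigcup_a\mathcal C_a$. For $\lambda>1$, let $\rho(\lambda)$ be the positive root of $\rho=1-e^{-\lambda\rho}$, and put

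$$\kappa(\lambda)=\mathrm P\big(\mathrm{Poisson}(\lambda\rho(\lambda))\ge2\big),\qquad\kappa=\kappa(\lambda_2).$$

**Theorem 1.** *Assume (1) and (4). Then $|\mathcal C|=(\kappa+o_P(1))n$, and the set of vertices labelled by the algorithm differs from $\mathcal C$ in $o_P(n)$ vertices. After a permutation of the labels, only $o_P(n)$ labelled vertices are wrong. In particular,*

$$\mathrm{err}(\hat c)=1-\kappa+o_P(1).$$

For the other side of the threshold, define

$$\Delta=1-\frac{\chi\log\lambda_1}{\log(\lambda_1/\lambda_2)}.$$

Then $\Delta<1-\chi$, and $\Delta$ has the sign of $\lambda_1^{1-\chi}-\lambda_2$.

**Theorem 2.**

*(i) Suppose $\lambda_2<\lambda_1^{1-\chi}$ and $\lambda_2^2<\lambda_1$. If $0<\delta<\Delta/3$, $D\to\infty$ and $D\le n^\delta$, then*

$$\mathrm{Corr}_D^2=(1+o(1))\,\frac Kn\cdot\frac{\lambda_2^2}{\lambda_1-\lambda_2^2}\longrightarrow0.$$

*(ii) If (1) holds, there is a constant $C$ with $\liminf_n\mathrm{Corr}_{C\log n}>0$.*

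**Theorem 3.** *For any $\lambda_1>\lambda_2>1$ and $\delta>\max(\Delta,0)$, there is an algorithm which, given the parameters, runs in time at most $\exp(n^{\delta+o(1)})$ and has $\limsup_n\mathbb E\,\mathrm{err}(\hat c)<1$.*

**Notes:**

1. For $\chi\ge1/2$ the first hypothesis of Theorem 2(i) implies the second, so (1) is the exact low-degree threshold. For $\chi<1/2$, condition (1) is stronger than the Kesten–Stigum condition, and we make no optimality claim for our algorithm.
2. We have $\kappa>1/2$ once $\lambda_2\ge2.1$, which gives the error below $1/2$ sought in [7]. For example, $\chi=0.9$, $\lambda_1=10^4$ and $\lambda_2=3$ give a limiting error below $0.23$, although $\lambda_2^2/\lambda_1<10^{-3}$.
3. Theorem 3 shows that recovery remains statistically possible wherever Theorem 2(i) applies.

The analysis falls into two parts.

I. We show that $T$ is close to a block matrix and deduce Theorem 1 (Sections 4.1–4.3).

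II. We prove Theorems 2 and 3 by counting subgraphs (Sections 4.4–4.6). The lower bound uses the orthogonal expansion method of Sohn and Wein (2025) [20], which also underlies the hardness result in [10]. The step that takes it to (1) is the interpolation (8).

Part I rests on the following statement. Let $T^*_{uv}=1$ if $u\ne v$ and both lie in the same $\mathcal C_a$, and let $T^*_{uv}=0$ otherwise.

**Theorem 4.** *Under (1) and (4), $\mathbb E\|T^*\|_F^2=(\kappa^2+o(1))nm$ and $\mathbb E\|T-T^*\|_F^2=o(nm)$.*

By symmetry, Theorem 4 implies that the ratio in Definition 3 tends to $\kappa$ for the statistic $T_{12}$. Thus the algorithm succeeds by the same criterion that Theorem 2 uses.

### 4.1 Short Cycles Inside a Block

We need the following known facts.

**Theorem 5.** *Consider the Erdős–Rényi graph $G(N,\lambda_N/N)$ with $\lambda_N\to\lambda>1$.*

*(a) [12] The largest component has $(\rho(\lambda)+o_P(1))N$ vertices. All but $o_P(N)$ of the other vertices lie in tree components with at most $\log N$ vertices.*

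*(b) [8] Two uniform vertices of the largest component are at distance $(1+o_P(1))\log_\lambda N$.*

*(c) [13] If $\lambda_N=\lambda$, then $d(1,2)-\log_\lambda N$ is tight, conditionally on being finite.*

*(d) [15] The 2-core has $(\kappa(\lambda)+o_P(1))N$ vertices.*

**Lemma 2.** *Fix $\lambda>1$ and $\varepsilon>0$, and put $L=\log_\lambda N$. In $G(N,\lambda/N)$, let $\mathcal E$ be the event that $1$ and $2$ are joined by a path of length at most $(1+\varepsilon)L$, each edge of which lies on a cycle of length at most $(1+\varepsilon)L$. Then $\liminf\mathrm P(\mathcal E)\ge\kappa(\lambda)^2$.*

*Proof.* Let $\mathcal F$ be the event that $1$ and $2$ lie in the 2-core. By (d), $\mathrm P(\mathcal F)\to\kappa(\lambda)^2$. We show that $\mathrm P(\mathcal F\setminus\mathcal E)\to0$.

By (a) and (c), $\limsup_N\mathrm P(\mathcal F,\ d(1,2)>L+R)$ tends to zero as $R\to\infty$. For fixed $R$, the expected number of paths from $1$ to $2$ of length at most $L+R$ is bounded. It therefore suffices to prove

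$$\mathrm P(\mathcal F\setminus\mathcal E\mid\gamma\text{ is present})=o(1)$$

uniformly over such paths $\gamma$.

Let $G_0$ be the graph induced outside $\gamma$. It is unaffected by the conditioning and has $N-O(\log N)$ vertices, so (a) and (b) apply to it. Call a vertex of $\gamma$ *anchored* if it has a neighbor in the largest component of $G_0$.

We first treat the ends of $\gamma$. The following hold with probability $1-o(1)$:

- There are no further edges among the vertices of $\gamma$.
- Every neighbor of $1$ in $G_0$ lies in the largest component or in a tree component with at most $\log N$ vertices.
- No such tree adjacent to $1$ sends a second edge to $\gamma$.

The second follows from (a), and the other two fail with probability $O(\log^2N/N)$. If all three hold and $1$ is not anchored, deleting the first edge of $\gamma$ leaves $1$ in a tree component. Then $1$ is outside the 2-core. The same applies to $2$. So on $\mathcal F$ both ends are anchored, apart from an event of probability $o(1)$.

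Given $G_0$, the vertices of $\gamma$ are anchored independently, each with probability $1-e^{-\lambda\rho(\lambda)}+o_P(1)$. Cut $\gamma$ into consecutive runs of $b=\lfloor\varepsilon L/8\rfloor$ vertices, the last possibly incomplete. The number of runs is bounded, so with high probability every complete run has an anchored vertex. Mark the first anchored vertex of each complete run, and mark the ends of $\gamma$ if they are anchored. Consecutive marks are at most $2b$ apart.

For each mark, choose uniformly one of its neighbors in the largest component. Given $G_0$ and the anchored set, these are independent uniform vertices of that component. By (b), with high probability they are all within distance $(1+\varepsilon/2)L$ of each other in $G_0$.

The part of $\gamma$ between two consecutive marks then lies on a cycle of length at most $2b+2+(1+\varepsilon/2)L\le(1+\varepsilon)L$. When both ends are anchored these parts cover $\gamma$, and $\mathcal E$ holds. ∎

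### 4.2 The Effect of External Edges

Let $T^\circ_{uv}=1$ if $u\ne v$ are joined by a path of length at most $\ell$, each edge of which lies on a short cycle of internal edges. Let $T^\circ_{uv}=0$ otherwise. Then $T^\circ\le T$ and $T^\circ\le T^*$ entrywise.

**Lemma 3.** *Under (4), $\mathbb E\sum_v(T_{uv}-T^\circ_{uv})=o(m)$ for every $u$.*

*Proof.* A *pendant path* of a graph starts at one of its vertices and otherwise uses new vertices. Its length may be zero. A *witness of order $j$* is built from the single vertex $u$ by attaching, alternately, $j+1$ pendant paths and $j$ mixed ears. We require that:

- the pendant paths use only internal edges and have total length at most $\ell$;
- each ear has length at most $\ell$.

The witness *ends* at the final vertex of its last pendant path.

We claim that if $T_{uv}=1$ and $T^\circ_{uv}=0$, then $G$ contains a witness ending at $v$ with $1\le j\le\ell$. Take a path $\gamma=(v_0,\dots,v_t)$ from $u$ to $v$ in $G'$ with $t\le\ell$.

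Suppose first that all edges of $\gamma$ are internal. Since $T^\circ_{uv}=0$, one of them lies on a short cycle containing an external edge. The arc of that cycle through the external edge, between consecutive visits to $\gamma$, is a mixed ear of $\gamma$. The path $\gamma$, this ear and the trivial path at $v$ form a witness of order one.

Otherwise, start from $H=\{u\}$ and repeat the following steps.

1. Let $v_i$ be the last vertex of $\gamma$ in $H$. Follow $\gamma$ from $v_i$ along internal edges for as long as possible, reaching $v_{i'}$, and attach this pendant path. Stop if $i'=t$.
2. The edge $v_{i'}v_{i'+1}$ is external and lies on a short cycle. Follow that cycle from $v_{i'}$ through $v_{i'+1}$ until it first returns to $H$, and attach this mixed ear.

After the second step $v_{i'+1}\in H$. So the index $i$ increases in each round, and the pendant paths are disjoint parts of $\gamma$. The first round attaches an ear. This proves the claim.

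We count witnesses by conditioning on one attachment at a time. A witness has at most $(\ell+1)^2$ vertices, so the start and length of a pendant path can be chosen in at most $(\ell+1)^3$ ways. The expected number of internal pendant paths with a given start and length $s$ is at most $(p/K)^s$. These factors multiply to at most $(\lambda_2+q/K)^\ell\le2\lambda_2^\ell$.

By Lemma 1, summed over ends and lengths, each mixed ear contributes at most $(\ell+1)^6\lambda_1^\ell/n$. The expected number of witnesses is therefore at most

$$2(\ell+1)^3\lambda_2^\ell\sum_{j\ge1}\left(\frac{(\ell+1)^9\lambda_1^\ell}{n}\right)^j.$$

Condition (4) implies $k\log\lambda_1<1$. So this is at most $n^{o(1)}(\lambda_1\lambda_2)^\ell/n$, which is $o(m)$ by the upper bound in (4). ∎

### 4.3 Proof of Theorem 4 and Theorem 1

#### 4.3.1 Proof of Theorem 4

Given $c_1=c_2$, the common block has $N=(1+o_P(1))m$ vertices. It induces $G(N,p/n)$, and $Np/n\to\lambda_2$ in probability. By Theorem 5(d),

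$$\mathrm P(T^*_{12}=1\mid c_1=c_2)\to\kappa^2.$$

This gives the first assertion.

By (4), for every $\lambda<\lambda_2$ close enough to $\lambda_2$ there is $\varepsilon>0$ with $(1+\varepsilon)(1-\chi)/\log\lambda<k$. The event $\mathcal E$ of Lemma 2 is preserved by adding edges, so

$$\liminf\mathrm P(T^\circ_{12}=1\mid c_1=c_2)\ge\kappa(\lambda)^2.$$

Letting $\lambda\uparrow\lambda_2$ gives $\mathbb E\sum_{u,v}(T^*_{uv}-T^\circ_{uv})=o(nm)$. Now apply Lemma 3 and the entrywise inequality $|T-T^*|\le(T-T^\circ)+(T^*-T^\circ)$. ∎

#### 4.3.2 Proof of Theorem 1

The *matrix of a partition* has entry one for distinct vertices in the same part and zero elsewhere. Thus $T^*$ is the matrix of the partition into the sets $\mathcal C_a$ and singletons. Let $\hat T$ be the matrix of the partition found in Step 3.

Ailon, Charikar and Newman [3] prove that, for any symmetric zero-one matrix $T$ with zero diagonal, the pivot rule gives

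$$\mathbb E\|\hat T-T\|_F^2\le3\min_{T'}\|T'-T\|_F^2,$$

where $T'$ ranges over matrices of partitions. On zero-one matrices the squared Frobenius distance is the Hamming distance. Theorem 4 and the triangle inequality therefore give $\mathbb E\|\hat T-T^*\|_F^2=o(nm)$.

Theorem 5(d) and $\mathbb E|V_a|^2=O(m^2)$ give $\mathbb E\big||\mathcal C_a|-\kappa m\big|=o(m)$. Hence $|\mathcal C|=(\kappa+o_P(1))n$. Choose $\eta\to0$ so slowly that $\eta m\to\infty$ and the last two expectations are $o(\eta nm)$ and $o(\eta m)$.

Call block $a$ *matched* if $\big||\mathcal C_a|-\kappa m\big|\le\eta m$ and some cluster $S_a$ has $|S_a\triangle\mathcal C_a|\le\eta m$. A block satisfying only the first condition contributes at least $(\kappa-\eta)\eta m^2$ to $\|\hat T-T^*\|_F^2$. So all but $o_P(K)$ blocks are matched. Their clusters are distinct, and the sets $S_a\cap\mathcal C_a$ cover all but $o_P(n)$ vertices of $\mathcal C$.

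A vertex outside $\mathcal C$ in a cluster larger than $2\eta m$ contributes at least $\eta m$ to $\|\hat T-T^*\|_F^2$. There are only $o_P(n)$ such vertices. Consequently the clusters larger than $2\eta m$, other than the $S_a$, contain $o_P(n)$ vertices in total.

It follows that at most $K+o_P(K)$ clusters have size at least $(\kappa-2\eta)m$, and these include every $S_a$. Step 4 therefore keeps all but $o_P(K)$ of the $S_a$. The other clusters that it keeps contain $o_P(n)$ vertices. Matching the label of each kept $S_a$ with $a$ proves the theorem. ∎

### 4.4 Counting Disjoint Paths

Fix $\delta$ with $0\le\delta<1-\chi$ and $\delta>\Delta$. Put

$$h=\lfloor n^\delta\rfloor,\qquad t=\lceil\log_{\lambda_2}(m/h)\rceil,\qquad\mu=h\lambda_2^t/m\in[1,\lambda_2).$$

The inequality $\delta>\Delta$ is equivalent to $\delta+(1-\chi-\delta)\log\lambda_1/\log\lambda_2<1$. We may therefore fix an integer $J$ with $(h\lambda_1^t/n)^J\le1/n$ for large $n$.

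Let $V_0$ be a fixed set of $o(n/\log n)$ vertices, let $S\subseteq V_0$ have $h$ elements, and let $v\notin V_0$. A *fan* is an ordered $J$-tuple of paths of length $t$ from $v$ to $S$ whose interiors avoid $V_0$ and each other. Let $f_S(v)$ be the number of fans in $G$.

**Lemma 4.** *Condition on the labels of $V_0\cup\{v\}$, and suppose $S\subseteq V_a$. Then $\mathbb Ef_S(v)=(1+o(1))\mu^J$ if $c_v=a$, and $\mathbb Ef_S(v)\le1/n$ otherwise. In both cases $\mathbb Ef_S(v)^2\le C\,\mathbb Ef_S(v)$.*

*Proof.* There are $(1-o(1))(hn^{t-1})^J$ possible fans, so (3) gives the first moments.

For the second moment, condition further on the presence of one fan and on its labels. Let $H$ be its union with the vertices of $V_0$. It suffices to bound the conditional mean of $f_S(v)$ by a constant. Paths with disjoint interiors are conditionally independent. So this mean is at most $M^J$, where $M$ is the conditional expected number of single paths of the permitted kind.

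Each such path consists of ears of $H$ and segments of the $J$ given paths. The segments are determined by the ends of the ears, if there is at least one ear. Also $(\lambda_1/\lambda_2)^t\le(n/h)/(m/h)=K$. By Lemma 1, ears of length $s\le t$ with given ends have expected number at most $2\lambda_2^s/m$.

There are $J$ paths with no ear.

A path with one ear of length $s$ has initial and final segments of total length $t-s$. These can be chosen in at most $J^2h(t-s+1)$ ways. Such paths contribute at most

$$2J^2\mu\sum_{x\ge0}(x+1)\lambda_2^{-x}=O(1).$$

In a path with $i\ge2$ ears, only the last ear can end in $S$. The ends and lengths of the ears can thus be chosen in at most $2h(J^2t^3)^i$ ways. Such paths contribute at most

$$2\mu m\sum_{i\ge2}(2J^2t^3/m)^i=o(1).$$

Hence $M=O(1)$. ∎

#### 4.4.1 Proof of Theorem 2(ii)

Under (1) we have $\Delta<0$, so we may take $\delta=0$ and $V_0=S=\{2\}$. The polynomial $f=f_S(1)$ has degree $Jt=O(\log n)$. Lemma 4 gives $\mathbb E[fX_{12}]\ge1-o(1)$ and $\mathbb Ef^2=O(1/K)$. ∎

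#### 4.4.2 Proof of Theorem 3

We guess seed vertices, as in [5], and check each guess on held-out edges. We may assume $\delta<1-\chi$.

Put each edge independently into $G_2$ with probability $\varepsilon$, and otherwise into $G_1$. Then $G_1$ follows Definition 1 with parameters $(1-\varepsilon)\lambda_1$ and $(1-\varepsilon)\lambda_2$. Fix $\varepsilon$ so small that Lemma 4 applies to $G_1$ with the given $\delta$.

Let $V_0$ consist of the first $2hK$ vertices. For each $h$-subset $S$ of $V_0$, compute in $G_1$ the set

$$R_S=\{v\notin V_0:f_S(v)>0\}.$$

Exhaustive search does this in time $n^{h+O(\log n)}$.

With probability $1-o(1)$, block $a$ contains an $h$-subset $S$ of $V_0$. For the first such subset, Lemma 4 and the Cauchy–Schwarz inequality give a constant $\eta\in(0,1)$ with

$$\mathbb E|R_S\cap V_a|\ge2\eta m,\qquad\mathbb E|R_S\setminus V_a|\le1.$$

Call $a$ *good* if some $R_S$ has at least $\eta m$ vertices in $V_a$ and at most $\sqrt m$ outside it. Since $\mathbb E|V_a\setminus V_0|^2\le2m^2$, the Paley–Zygmund and Markov inequalities show that $a$ is good with probability at least $\eta^2/3$. The number $g$ of good blocks therefore has $\mathbb Eg\ge\eta^2K/3$.

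*Accept* $R_S$ if $|R_S|\ge\eta m$ and it spans at least $0.9\,\varepsilon(p/n)\binom{|R_S|}2$ edges of $G_2$.

Given $G_1$ and the labels, the pairs outside $G_1$ belong to $G_2$ independently. The probability is $(1+o(1))\varepsilon p/n$ within a block and $o(p/n)$ between blocks. With high probability all degrees are at most $\log n$ and all blocks have at most $2m$ vertices. Chernoff bounds then have error $e^{-\Omega(m)}$ for each of the $e^{o(m)}$ sets $S$. So with high probability:

- every accepted set has at least 80% of its vertices in one block;
- every set that makes a block good is accepted.

Scan the accepted sets in any order. Whenever at least half of a set is unlabelled, give that part a new label. Stop if $K$ labels have been used.

Each resulting cluster has at least 60% of its vertices, and at least $0.3\eta m$ vertices, in one block. Its size is thus at most $4m$, and a block can hold the majority of at most $7/\eta$ clusters.

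If fewer than $K$ labels are used, every good block ends with at least $\eta m/3$ labelled vertices. So in either case there are at least $g\eta/12$ clusters, with at least $g\eta^2/84$ distinct majority blocks. A suitable permutation makes $\Omega(gm)$ labels correct. Taking expectations completes the proof. ∎

### 4.5 Admissible Graphs

We identify a graph $\alpha$ with its edge set and write $X^\alpha=\prod_{e\in\alpha}X_e$. Call $1$ and $2$ the *roots*. Let $V(\alpha)$ consist of the roots and the ends of all edges of $\alpha$, and put

$$v(\alpha)=|V(\alpha)|-2,\qquad r(\alpha)=|\alpha|-v(\alpha).$$

A nonempty $\alpha$ is *admissible* if each of its components contains a root and each non-root vertex has degree at least two.

The *nodes* of an admissible graph are the roots and the vertices of degree at least three. Its edges split into *branches*, which are paths, possibly closed, between nodes and with no node in their interior. If there are $w$ non-root nodes and $r(\alpha)=r$, there are $w+r$ branches. Counting degrees gives $w\le2r$, so there are at most $3r$ branches.

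**Lemma 5.** *Let $\alpha$ be admissible and $r=r(\alpha)$.*

*(a) If $\beta\subsetneq\alpha$ is admissible or empty, then $j=r-r(\beta)\ge1$ and*

$$\big|\mathbb E[X^{\alpha\setminus\beta}\mid c_u,\ u\in V(\beta)]\big|\le(4K)^j.$$

*(b) There are at most $(64r)^r$ chains $\beta_1\subsetneq\dots\subsetneq\beta_s=\alpha$ of admissible graphs.*

*(c) For fixed $0<z<1$ there is $C$ such that, for every $r\ge1$,*

$$\sum_{\alpha\text{ admissible},\ r(\alpha)=r}n^{-v(\alpha)}z^{|\alpha|}\le(Cr)^r.$$

*Proof.* (a) Call the vertices of $V(\alpha)\setminus V(\beta)$ new. In $\alpha\setminus\beta$, each new vertex has degree at least two and is connected to $V(\beta)$. Suppress the new vertices of degree two, using the last identity in (2).

This leaves a multigraph with $w$ new vertices, each of degree at least three, and $w+j$ edges. At least one edge end lies in $V(\beta)$, so $2(w+j)\ge3w+1$. Hence $j\ge1$ and $w\le2j$.

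Choose a forest of $w$ edges joining the new vertices to $V(\beta)$. Bound each of the other $j$ factors by $K$. Integrating the forest from its leaves with the middle bound in (2) gives $2^wK^j\le(4K)^j$.

(b) Give each edge the first time $i$ at which it belongs to $\beta_i$. Give each non-root vertex the least time of its edges. *Tie* an edge to a non-root end if their times agree.

Each non-root vertex is tied to at least two edges, because every $\beta_i$ is admissible. The ties are thus determined by their status at the branch ends, which leaves at most $2^{6r}$ possibilities.

The ties divide the edges and non-root vertices into connected pieces, on each of which time is constant. A piece of time $i$ has an untied edge end, since otherwise it would be a component of $\beta_i$ without a root. Counting edge ends shows that each piece has more edges than vertices.

These differences sum to $r$, so there are at most $r$ pieces, and $s\le r$. The times of the pieces determine the chain and can be chosen in at most $r^r$ ways.

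(c) Choose the $w$ non-root nodes, and then an ordered list of $w+r$ branches. Each graph arises at least $(w+r)!$ times. A branch of length $s$ has at most $(w+2)^2n^{s-1}$ choices, and $w+2\le4r$. The sum is therefore at most

$$\sum_{w=0}^{2r}\frac{(4r)^{2(w+r)}}{w!\,(w+r)!}(1-z)^{-3r}\le(2r+1)(4r)^re^{8r}(1-z)^{-3r}.$$

Here we used $x^i/i!\le e^x$ twice. ∎

### 4.6 Proof of Theorem 2(i)

We construct a random variable $U$, depending on both $A$ and the labels, such that

$$\mathbb E[Uf]=\mathbb E[X_{12}f]\quad\text{whenever }\deg f\le D.\tag{5}$$

The Cauchy–Schwarz inequality then gives $\mathrm{Corr}_D^2\le\mathbb EU^2/(K-1)$.

**Construction of $U$.** Put

$$\psi_\beta=\prod_{e\in\beta}(A_e-P_e),\qquad Q_\beta=\prod_{e\in\beta}P_e(1-P_e),\qquad Z_\beta=\mathbb EQ_\beta.$$

Conditioning on the labels shows that the $\psi_\beta$ are orthogonal, with $\mathbb E\psi_\beta^2=Z_\beta$. Define numbers $u_\alpha$ for admissible $\alpha$ recursively by

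$$\sum_{\beta\subseteq\alpha,\ \beta\text{ admissible}}u_\beta\,\frac{\mathbb E[Q_\beta X^{\alpha\setminus\beta}]}{Z_\beta}=\mathbb E[X_{12}X^\alpha].\tag{6}$$

This is possible because the coefficient of $u_\alpha$ is one.

Equation (6) then holds for every graph $\alpha$. Both sides vanish if $\alpha$ is empty. If $\alpha$ has a non-root vertex of degree one, that vertex belongs to no admissible $\beta\subseteq\alpha$, and both sides vanish by (2).

In the remaining case, write $\alpha=\alpha'\cup\alpha''$, where $\alpha''$ collects the components without a root. Then $\alpha'$ is admissible or empty. Both sides of (6) equal those for $\alpha'$ multiplied by $\mathbb EX^{\alpha''}$.

Now set

$$U=\sum_{\beta\text{ admissible},\ |\beta|\le D}(\lambda_2/n)^{|\beta|}\,u_\beta\,\psi_\beta/Z_\beta.$$

The products $\phi_\alpha=\prod_{e\in\alpha}(A_e-\lambda_1/n)$ with $|\alpha|\le D$ span the polynomials of degree at most $D$. They satisfy

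$$\mathbb E[\psi_\beta\phi_\alpha\mid c]=\mathbf 1(\beta\subseteq\alpha)\,Q_\beta\,(\lambda_2/n)^{|\alpha\setminus\beta|}X^{\alpha\setminus\beta}.$$

Multiplying (6) by $(\lambda_2/n)^{|\alpha|}$ thus gives (5) for $f=\phi_\alpha$, and hence for all $f$. By orthogonality,

$$\mathbb EU^2=\sum_{\alpha\text{ admissible},\ |\alpha|\le D}(\lambda_2/n)^{2|\alpha|}\,u_\alpha^2/Z_\alpha.\tag{7}$$

**The numerators in (7).** The ratio $Q_\beta/Z_\beta$ is a probability density depending only on the labels of $V(\beta)$. By Lemma 5(a), the coefficient of $u_\beta$ in (6) is at most $(4K)^{r(\alpha)-r(\beta)}$ in absolute value. The right side of (6) is at most $2(4K)^{r(\alpha)}$ in absolute value, since $\mathbb E|X_{12}|\le2$.

Expanding the recursion as a sum over chains and using Lemma 5(b), we get

$$|u_\alpha|\le2(256\,rK)^r,\qquad r=r(\alpha).$$

**The denominators in (7).** We bound $\mathbb E\prod_{e\in\alpha}P_e$ from below in two ways.

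First, expand the product using $nP_e=q+K\lambda_2\mathbf 1(e\text{ internal})$. Any $i$ given pairs are all internal with probability at least $K^{-i}$. This gives the bound $(\lambda_1/n)^{|\alpha|}$.

Second, all of $V(\alpha)$ has one label with probability $K^{-v(\alpha)-1}$. This gives the bound $(\lambda_2/n)^{|\alpha|}K^{r-1}$.

Taking a weighted geometric mean, for every $\theta\in[0,1]$ we have

$$Z_\alpha\ge\left(\frac{(1-p/n)\,\lambda_1^\theta\lambda_2^{1-\theta}}n\right)^{|\alpha|}K^{(1-\theta)(r-1)}.\tag{8}$$

**Terms with $r\ge2$.** Let $\theta_0=\log\lambda_2/\log(\lambda_1/\lambda_2)$. Then $\theta_0<1$ because $\lambda_2^2<\lambda_1$, and $\chi(1+\theta_0)=1-\Delta$. Since $3\delta<\Delta$, we can fix $\theta\in(\theta_0,1)$ with

$$3\delta+\chi(1+\theta)<1.$$

Since $\theta>\theta_0$, we can also fix $z$ with $\lambda_2^{1+\theta}\lambda_1^{-\theta}<z<1$. For large $n$, the term of $\alpha$ in (7) is at most

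$$4(256r)^{2r}\,K^{2+(1+\theta)(r-1)}\,n^{-r}\cdot n^{-v(\alpha)}z^{|\alpha|}.$$

Apply Lemma 5(c), and use $r\le D$ and $r^3\le8^{r-1}$. The terms with $r\ge2$ total at most

$$\frac{K^2}n\sum_{r=2}^{D}(Cr)^{3r}\left(\frac{K^{1+\theta}}n\right)^{r-1}\le\frac{K^2}n\sum_{r\ge2}\left(\frac{CD^3K^{1+\theta}}n\right)^{r-1}=o\!\left(\frac{K^2}n\right).$$

**Terms with $r=1$.** By Lemma 5(a), such an $\alpha$ has no admissible proper subgraph, so $u_\alpha=\mathbb E[X_{12}X^\alpha]$. This vanishes unless both roots have positive degree. In that case, counting degrees shows that $\alpha$ is a path from $1$ to $2$, and (2) gives $u_\alpha=K-1$.

There are at most $n^{s-1}$ such paths of length $s$. By (8) with $\theta=1$, they contribute at most

$$\frac{(K-1)^2}n\sum_{s\ge1}\left(\frac{\lambda_2^2}{(1-p/n)\lambda_1}\right)^s=(1+o(1))\frac{K^2}n\cdot\frac{\lambda_2^2}{\lambda_1-\lambda_2^2}.$$

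Dividing (7) by $K-1$ proves the upper bound on $\mathrm{Corr}_D^2$.

**Attaining the bound.** Let $N_s$ count the paths of length $s$ from $1$ to $2$ in $G$. For fixed $R$, put

$$f=\sum_{s=1}^R(\lambda_2/\lambda_1)^sN_s,\qquad\Sigma_R=\sum_{s=1}^R(\lambda_2^2/\lambda_1)^s.$$

By (3), $\mathbb E[fX_{12}]=(1+o(1))\Sigma_RK/n$. Pairs of equal paths contribute $(1+o(1))\Sigma_R/n$ to $\mathbb Ef^2$. If two paths differ, the second contains an ear of the first, so by Lemma 1 such pairs contribute $O(1/(nm))$.

Hence $\mathrm{Corr}_D^2\ge(1-o(1))\Sigma_RK/n$. Letting $R\to\infty$ completes the proof. ∎

## 5 Conclusion

For fixed $\lambda_1>\lambda_2>1$ and $n^{\chi+o(1)}$ blocks, geodesic clustering with one pruning step recovers the 2-cores of the blocks when $\lambda_2>\lambda_1^{1-\chi}$. For $1/2\le\chi<1$ this condition is also the exact threshold for low-degree polynomials.

The lower bound is evidence, not proof, that no polynomial-time algorithm does better. We have not treated the boundary case $\lambda_2=\lambda_1^{1-\chi}$. A factor of three also remains between the degree exponent in Theorem 2 and the time exponent in Theorem 3.
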